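\documentclass[reqno,11pt]{amsart}
\usepackage{a4wide,amssymb,amsmath,amsthm}
\allowdisplaybreaks

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\zf}{\mathfrak{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The smallest effect of zero-flipping]{On the smallest effect of zero-flipping on Paley-Wiener functions with regularly spaced zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jaming, Kellay and Perez bounded from above the change in a bandlimited function $f$ caused by flipping one zero across the real line. We determine how small the change can be when any number of zeros are flipped. We assume that the spectrum of $f$ reaches both ends of the band, and that the non-real zeros and their conjugates lie in a horizontal strip, are separated, and have bounded multiplicities and bounded gaps. We show that two solutions of the phase retrieval problem whose zeros differ in $|z|\le R$ are at $L^2$-distance at least $\exp(-C\sqrt R\log R)$. Apart from the constant, this is optimal for every such $f$ that is $O(e^{-|x|^\alpha})$ for some $\alpha>1/2$. The construction also gives the critical density of phase samples. If such an $f$ has no real zeros and $s>0$ is small, a solution is determined by its phases at the points $sk^2$, $k\ge0$. If $s$ is large, every sequence of phases at these points is attained by a continuum of solutions.
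\end{abstract}

\maketitle

\section{Introduction}

In phase retrieval, one knows the modulus of a function and a class to which it belongs, and one tries to identify the function. The survey \cite{GKR} describes the applications and the main results. In infinite dimensions the problem is typically not uniformly stable \cite{AG,CCD}. In the Paley-Wiener class $PW_L$ it is not even uniquely solvable, so a first question about stability is how far the solutions are from one another.

Let us recall what the solutions are. For $a\in\C\setminus\R$, put
$$
b_a(z)=\frac{1-z/\bar a}{1-z/a},\qquad \beta_a=\frac{2\im a}{|a|^2},\qquad (\zf_af)(x)=e^{i\beta_ax}b_a(x)f(x).
$$
If $f(a)=0$, the flipping operator $\zf_a$ moves this zero to $\bar a$ without changing $|f|$ on $\R$. For a family $J$ of non-real zeros of $f$, each repeated at most as often as its multiplicity, put
$$
B_J=\prod_{a\in J}b_a,\qquad \beta_J=\sum_{a\in J}\beta_a,\qquad \zf_Jf=e^{i\beta_Jx}B_Jf.
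$$
By the theorem of Akutowicz \cite{Ak}, Walther \cite{Wa} and Hofstetter \cite{Ho}, every element of
$$
S(f)=\{g\in PW_L:\ |g|=|f|\text{ on }\R\}
$$
has the form $ce^{i\gamma x}B_Jf$ with $|c|=1$ and $\gamma\in\R$.

Jaming, Kellay and Perez \cite[Theorems 3.3 and 3.8]{JKP} estimated the distances $\inf_{|c|=1}\|f-c\zf_af\|_2$ and $\inf_{|c|=1}\|\zf_af-c\zf_bf\|_2$. They found in particular that a large zero close to the real axis can be flipped with little effect. Their only lower bound concerns points in a disc tangent to $\R$ at the origin. Here we ask how small
\begin{equation}\label{eq:dist}
\inf_{|c|=1}\|\zf_Jf-c\,\zf_{J'}f\|_2
\end{equation}
can be when the two functions differ at some zero of modulus at most $R$. This is the accuracy with which a solution must be known in order to tell on which side of $\R$ each of these zeros lies.

Two nearly equal zeros give nearly equal flips, so an assumption on the zeros is needed. We work with \emph{regular} functions, which are defined in Section 2 by the conditions listed in the abstract. For instance, $f$ is regular whenever $\widehat f$ is absolutely continuous on $[-L,L]$ and $|\widehat f(-L)|$, $|\widehat f(L)|$ are non-zero and different. This is an open and dense condition among absolutely continuous spectra. For regular $f$ we prove the following.
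\begin{enumerate}
\item The distance \eqref{eq:dist} is at least $\exp(-C\sqrt R\log R)$, however fast $f$ decays (Theorem \ref{thm:lower}).
\item If $f=O(e^{-|x|^\alpha})$ with $\alpha>1/2$, this bound is attained up to the value of $C$. For each $\alpha\le1/2$ there is an example with decay of order $\alpha$ for which the right exponent is $R^\alpha$ instead (Theorem \ref{thm:upper} and Corollary \ref{cor:gap}).
\item The phases on a set $\Lambda$ which avoids the zeros of $f$ and has at least $C\sqrt r$ points in $[-r,r]$ for every $r\ge1$ single out one element of $S(f)$. If instead the numbers $\sgn(\lambda)\sqrt{|\lambda|}$, $\lambda\in\Lambda$, are sufficiently separated, the phases on $\Lambda$ can be prescribed arbitrarily (Theorem \ref{thm:samples}).
\end{enumerate}
The square root comes from the fact that $m$ samples in $[-1,1]$ decide the flips up to a radius of order $m^2$, and in general no further (Corollary \ref{cor:m2}). In each case we find the order of magnitude but not the best constant.

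We know of no earlier results of this kind for $S(f)$. Uniqueness in $PW_L$ can be enforced by interference measurements \cite{Be}. For finite signals, Beinert and Plonka \cite{BP} showed that the Fourier modulus and the phases of two suitable entries determine almost every signal. In contrast, (3) gives infinite sets of phase samples which determine no regular function of a given class.

The closest methods come from other subjects. Our lower bound is a relative of the theorem of Borwein, Erd\'elyi and K\'os \cite{BEK} that a polynomial of degree $n$, with constant term $1$ and coefficients bounded by $1$, vanishes to order $O(\sqrt n)$ at $1$. Our construction chooses signs greedily and passes the error on to later choices. This is the principle of sigma-delta quantization \cite{DD,Gu1,DGK}, which G\"unt\"urk \cite{Gu2} applied to power series with coefficients $\pm1$. Those schemes use a fixed filter on the integers. Here the zeros are irregularly placed and infinitely many conditions must hold exactly, and we replace the filter by a balayage onto two receding half-lines.

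Section 2 fixes notation and definitions. The results are stated and proved in Section 3.

\section{Preliminaries}

We write $\widehat f(\xi)=(2\pi)^{-1/2}\int_\R f(x)e^{-ix\xi}\dd x$, and $PW_L$ is the space of $f\in L^2(\R)$ with $\supp\widehat f\subset[-L,L]$. We use the Paley-Wiener theorem in the following form \cite{Le}. If $g\ne0$ is entire of exponential type and belongs to $L^2(\R)$, then the convex hull of $\supp\widehat g$ is $[-\sigma_+,\sigma_-]$, where $\sigma_\pm=\limsup_{y\to+\infty}y^{-1}\log|g(\pm iy)|$.

Let $D\ge1$. A function $f\in PW_L$ is \emph{$D$-regular} if $\pm L\in\supp\widehat f$ and the set $Z$ of its non-real zeros satisfies:
\begin{itemize}
\item[(R1)] every $a\in Z$ has multiplicity at most $D$ and $|\im a|\le D$, and distinct points of $Z\cup\overline Z$ are at distance at least $1/D$;
\item[(R2)] every interval $[x,x+D)$ contains the real part of a point of $Z$.
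\end{itemize}
It is \emph{regular} if this holds for some $D$. The condition on the support can always be achieved by modulating $f$ and decreasing $L$. Nothing is assumed about real zeros. Note that (R1) gives $|\im a|\ge1/(2D)$ on $Z$.

We denote by $\cU(D)$ the class of meromorphic functions
$$
u=c\prod_{a\in\Sigma}b_a^{n_a},\qquad |c|=1,\quad n_a\in\Z,\quad 0<|n_a|\le D,
$$
where $\Sigma\subset\{0<\im z\le D\}$ and distinct points of $\Sigma\cup\overline\Sigma$ are at distance at least $1/D$. The product converges because $b_a(z)-1=-i\beta_az/(1-z/a)$. The same formula gives
\begin{equation}\label{eq:B0}
B_J(0)=1,\qquad B_J'(0)=-i\beta_J.
\end{equation}
The zeros of $u$ are the conjugates of its poles. The class $\cU(D)$ is invariant under real translations, since $b_a(z+\tau)=b_a(\tau)b_{a-\tau}(z)$.

A set $\Lambda\subset\R$ is \emph{$K$-sparse} if the numbers $\sgn(\lambda)\sqrt{|\lambda|}$, $\lambda\in\Lambda$, are at mutual distance at least $K$. The points of $\Lambda$ are then at mutual distance at least $K^2/2$.

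The Cauchy transform of a measure $\nu$ on $\C$ is $\cC\nu(z)=\int(z-p)^{-1}\dd\nu(p)$. A function $w$ on $\R$ is identified with the measure $w(x)\dd x$. For $a\notin\R$, let $\mu_a$ be $\sgn(\im a)$ times the length measure on the segment $[\bar a,a]$. Its total mass is $2\im a$, and off this segment
\begin{equation}\label{eq:charge}
\exp\bigl(i\,\cC\mu_a(z)\bigr)=\frac{z-\bar a}{z-a}=\frac{\bar a}{a}\,b_a(z).
\end{equation}
For a finite set $J$ we put $\mu_J=\sum_{a\in J}\mu_a$.

Finally, $\Omega_t=\C\setminus\{x\in\R:|x|\ge t\}$. Zeros are always counted and compared with multiplicity. The letters $C$ and $\kappa$ stand for positive constants whose values may vary, and $X\asymp Y$ means $X/C\le Y\le CX$.

\section{Results}

\subsection{The solution set of a regular function}

\begin{lemma}\label{lem:size}
Let $u\in\cU(D)$. Let $p$ run over its poles and $q$ over its zeros, with multiplicity. Then, with constants depending only on $D$,
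$$
|u(z)|\prod_p\min(1,|z-p|)\asymp\prod_q\min(1,|z-q|),\qquad z\in\C.
$$
\end{lemma}

\begin{proof}
The discs of radius $1/(3D)$ centred at the points of $\Sigma\cup\overline\Sigma$ are disjoint. If $z=x+iy$ lies outside them and $y\ge0$, then $|b_a(z)|^2=1+4y\im a/|z-a|^2$ gives
$$
\bigl|\log|u(z)|\bigr|\le2D^2\sum_{a\in\Sigma}\frac{y}{|z-a|^2}\le C\sum_{a\in\Sigma}\frac{y}{(1+y)^2+(x-\re a)^2}\le C.
$$
The same bound holds for $y<0$, as $|u(\bar z)|=1/|u(z)|$. In the disc centred at $a$, where $u$ has order $k\in\Z$, we apply the maximum principle to $(z-a)^{-k}u(z)$ and to its reciprocal, and get $|u(z)|\asymp|z-a|^k$. This proves the lemma, because at any point only a bounded number of factors in the two products differ from $1$.
\end{proof}

Let $f$ be $D$-regular and let $J$ be a family of its non-real zeros. Then $B_Jf$ is entire, and $|B_Jf|\asymp|f|$ outside the above discs. So $B_Jf$ has exponential type and the same $\sigma_\pm$ as $f$. It follows that $e^{i\gamma x}B_Jf\in PW_L$ if and only if $\gamma=0$. Thus
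\begin{equation}\label{eq:S}
S(f)=\{cB_Jf\}_{|c|=1,\,J},\qquad\text{and}\qquad g/h\in\cU(2D)\quad\text{for all }g,h\in S(f).
\end{equation}
In particular, $\zf_Jf$ is a modulation of an element of $S(f)$, and it lies in $S(f)$ exactly when $\beta_J=0$. We now give two families of regular functions.

\begin{lemma}\label{lem:examples}
\begin{itemize}
\item[(i)] Let $f\in PW_L$. If $\widehat f$ is absolutely continuous on $[-L,L]$, and $|\widehat f(-L)|$ and $|\widehat f(L)|$ are non-zero and different, then $f$ is regular.
\item[(ii)] For $0<\alpha<1$ there is a regular $f_\alpha\in PW_\pi$ such that
$$
\log|f_\alpha(x)|=-\pi\cot(\pi\alpha/2)\,|x|^\alpha+O\bigl(\log(2+|x|)\bigr),\qquad x\in\R.
$$
\end{itemize}
\end{lemma}

\begin{proof}
(i) Integration by parts and the Riemann-Lebesgue lemma give
$$
\sqrt{2\pi}\,izf(z)=\widehat f(L)e^{iLz}-\widehat f(-L)e^{-iLz}+o(e^{L|\im z|}),\qquad|z|\to\infty.
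$$
The main term vanishes on a progression $z_0+\frac\pi L\Z$ with $\im z_0=\frac1{2L}\log|\widehat f(L)/\widehat f(-L)|\ne0$. By Rouch\'e's theorem, the large zeros of $f$ consist of one simple zero at distance $o(1)$ from each large point of this progression.

(ii) For $k\ge1$, define $t_k>1$ by $t_k-t_k^\alpha=k$. Then $t_k\ge k$ and $1\le t_{k+1}-t_k\le1/(1-\alpha)$. The function $\varphi(z)=\prod_k(1-z^2/t_k^2)$ has exponential type. The counting function of $(t_k)$ is $n(t)=t-t^\alpha+r(t)$ with $|r(t)|\le\min(1,t^\alpha)$. For $\im z\ge1$,
$$
\log|\varphi(z)|=\re\int_0^\infty\frac{2z^2\,n(t)}{t(z^2-t^2)}\dd t,\qquad\text{and}\qquad
\int_0^\infty\frac{2z^2\,t^{s}}{t(z^2-t^2)}\dd t=\frac{\pi(-iz)^s}{\sin(\pi s/2)}\quad(0<s<2).
$$
Splitting the integral at $|z|/2$ and $2|z|$ shows that $r$ contributes $O(\log(2+|z|))$. Hence
$$
\log|\varphi(z)|=\pi\im z-\frac{\pi\re(-iz)^\alpha}{\sin(\pi\alpha/2)}+O\bigl(\log(2+|z|)\bigr),\qquad\im z\ge1.
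$$
So $f_\alpha(z)=\varphi(z+i)$ has the stated size on $\R$. Since $\varphi$ is even, $\sigma_\pm=\pi$. The zeros $\pm t_k-i$ satisfy (R1) and (R2).
\end{proof}

\subsection{A lower bound for the distance between $\zf_Jf$ and $\zf_{J'}f$}

For a non-constant $u\in\cU(D)$, put
$$
R(u)=\max\bigl(2,\ \min\{|\re p|:\ p\text{ is a pole of }u\}\bigr).
$$
The following lemma limits how closely $u$ can resemble a constant.

\begin{lemma}\label{lem:flat}
Let $u\in\cU(D)$ be non-constant, let $R=R(u)$ and let $|c|=1$.
\begin{itemize}
\item[(i)] The function $u-c$ has at most $C(D)\sqrt R$ zeros in $[-R/2,R/2]$.
\item[(ii)] For $0<\ell\le1$, we have $\|u-c\|_{L^2(-\ell,\ell)}\ge\exp\bigl(-C(D,\ell)\sqrt R\log R\bigr)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $a$ be a pole with $|\re a|\le R$. Put $t=R+D+2$, so that $t\ge5$ and $|a|\le t-2$.

\smallskip\noindent\textit{Step 1. A domain which contains $a$ and few other poles.}
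The function $\phi(\zeta)=2t\zeta/(1+\zeta^2)$ maps the unit disc conformally onto $\Omega_t$, and for $z=\phi(\zeta)$,
$$
\chi(z):=\frac{|z-t|+|z+t|}{2|z|}=\cosh\log|\zeta|.
$$
Define $\eta>0$ by $\cosh\eta=1+1/t$. Then $\xi=e^\eta\phi^{-1}$ maps $\Omega=\{\chi>1+1/t\}$ conformally onto the unit disc. Since $\chi(a)\ge t/|a|\ge1+2/t$, we have $a\in\Omega$ and
\begin{equation}\label{eq:depth}
-\log|\xi(a)|\ge\int_{1+1/t}^{1+2/t}\frac{\dd s}{\sqrt{s^2-1}}\ge\frac1{3\sqrt t}.
\end{equation}
On $[-R/2,R/2]$ the function $\xi$ is real and $\chi\ge2$. Also $e^\eta\le2$, and $0<\phi'\le2t$ on $(-1,1)$. Therefore
\begin{equation}\label{eq:xi}
|\xi(x)|\le2(2-\sqrt3)\le\frac35,\qquad|\xi(x)-\xi(x')|\ge\frac{|x-x'|}{2t},\qquad x,x'\in[-R/2,R/2].
\end{equation}
If $z=x+iy$ with $|x|\ge t+(D+1)^2$ and $|y|\le D+1$, then $|z\pm t|\le|x\pm t|+\frac12$. So $\chi(z)\le1+1/(2t)$ and $z\notin\Omega$. With $T=t+(D+1)^2+1$, it follows that the points $\pm T$, and all poles $p$ with $|\re p|>T$, are at distance at least $1$ from $\Omega$.

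\smallskip\noindent\textit{Step 2. Removal of the poles.}
The remaining poles satisfy $R-2\le|\re p|\le T$. There are at most $C(D)$ of them, and each lies within distance $C(D)$ of a point $T_p\in\{T,-T\}$. Let $P(z)$ be the product of $(z-p)/(z-T_p)$ over these poles, with multiplicity. On $\Omega$, the modulus of each factor is comparable to $\min(1,|z-p|)$. By Lemma \ref{lem:size}, $uP$ is holomorphic and bounded in $\Omega$, and $|(uP)(a)|\ge1/C$. As $P(a)=0$, the function $F=(u-c)P$ satisfies
\begin{equation}\label{eq:F}
\|F\|_\infty\le C,\qquad|F(a)|\ge1/C,\qquad|F|\le C|u-c|\ \text{ on }\Omega.
\end{equation}
Here $C=C(D)$ and $\|\cdot\|_\infty$ is the supremum over $\Omega$.

\smallskip\noindent\textit{Step 3. Proof of (i).}
For $x\in[-R/2,R/2]$, let $\pi_x=(\xi-\xi(x))/(1-\xi(x)\xi)$ be the Blaschke factor of $\Omega$ at $x$. By \eqref{eq:depth} and \eqref{eq:xi},
$$
1-|\pi_x(a)|^2\ge\frac{1-|\xi(x)|}{1+|\xi(x)|}\bigl(1-|\xi(a)|^2\bigr)\ge\frac{2\kappa}{\sqrt R},\qquad\kappa=\kappa(D).
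$$
Hence a bounded holomorphic function $G$ on $\Omega$ with $m$ zeros in $[-R/2,R/2]$ satisfies
\begin{equation}\label{eq:G}
|G(a)|\le e^{-\kappa m/\sqrt R}\,\|G\|_\infty.
\end{equation}
Taking $G=F$ and using \eqref{eq:F}, we obtain (i).

\smallskip\noindent\textit{Step 4. Proof of (ii).}
Fix a positive integer $m\le C(D)\sqrt R$ with $e^{-\kappa m/\sqrt R}\|F\|_\infty\le|F(a)|/2$, and let $\varepsilon=\|u-c\|_{L^2(-\ell,\ell)}$. Cut $[-\ell,\ell]$ into $2m$ equal intervals. In every second one, choose a point $x_j$ with $|u(x_j)-c|\le\varepsilon\sqrt{m/\ell}$. By \eqref{eq:xi}, $|\pi_{x_j}(x_k)|\ge\ell/(4tm)$ for $j\ne k$. The function
$$
H=\sum_{k=1}^mF(x_k)\prod_{j\ne k}\frac{\pi_{x_j}}{\pi_{x_j}(x_k)}
$$
thus satisfies $\|H\|_\infty\le C(4tm/\ell)^{m+1}\varepsilon$, and $F-H$ vanishes at $x_1,\dots,x_m$. By \eqref{eq:G},
$$
|F(a)|-\|H\|_\infty\le\tfrac12|F(a)|+\|H\|_\infty.
$$
So $\|H\|_\infty\ge|F(a)|/4$ and $\varepsilon\ge C^{-1}(4tm/\ell)^{-m-1}$, which gives (ii).
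\end{proof}

\begin{theorem}\label{thm:lower}
Let $f\in PW_L$ be regular. There is a constant $C(f)$ such that, if $R\ge2$ and $g,h\in S(f)$ do not have the same zeros in $|z|\le R$, then
$$
\inf_{|c|=1,\ \gamma\in\R}\|g-ce^{i\gamma x}h\|_2\ge\exp\bigl(-C(f)\sqrt R\log R\bigr).
$$
\end{theorem}

\begin{remark}
Since all modulations are allowed, the same bound holds for \eqref{eq:dist}. Condition (R2) is not used in the proof.
\end{remark}

\begin{proof}
Let $f$ be $D$-regular. By \eqref{eq:S}, $u=g/h\in\cU(2D)$, and $u$ has a pole $a$ with $|a|\le R$. Put $\tau=1/(4D)$, let $x_0\in\R$, and set
$$
v(z)=\frac{u(x_0+z+\tau)}{u(x_0+z)}.
$$
The zeros and poles of the numerator are at distance at least $\tau$ from those of the denominator. So $v\in\cU(4D)$ is non-constant and $R(v)\le r:=\max(2,|\re a-x_0|)$. For real $x$,
$$
|v(x-x_0)-e^{i\gamma\tau}|\le|u(x+\tau)-ce^{i\gamma(x+\tau)}|+|u(x)-ce^{i\gamma x}|.
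$$
With $I=(x_0-\ell,x_0+\ell)$ and $0<\ell\le1$, Lemma \ref{lem:flat}(ii) therefore gives
\begin{equation}\label{eq:local}
\|g-ce^{i\gamma x}h\|_2\ge\tfrac12\exp\bigl(-C(D,\ell)\sqrt r\log r\bigr)\inf_{I\cup(I+\tau)}|f|.
\end{equation}
Choose $x_0\in[0,1]$ and $\ell$, depending only on $f$, so that the infimum is positive. As $r\le R+1$, the theorem follows.
\end{proof}

\subsection{Choosing the zeros to flip}

By \eqref{eq:charge}, flipping $a$ adds $\cC\mu_a$ to the phase, up to a constant. We will reproduce the Cauchy transform of a given small density, exactly, on a set $\Lambda$. To do so, we replace the density by measures $\mu_a$ on one unit interval after another. The error made on each interval is swept further out without changing its Cauchy transform on $\Lambda$.

Let $n_0\ge0$ be an integer. We call $(\Lambda,n_0)$ \emph{admissible} in each of the following cases:
\begin{itemize}
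\item[(A)] $\Lambda$ is a $15$-sparse set and $n_0=0$;
\item[(B)] $\Lambda$ consists of $m\ge1$ points of $[-n_0/2,n_0/2]$, repetitions allowed, and $n_0\ge128m^2$.
\end{itemize}
Put $d(z)=\min(1,\dist(z,\Lambda))$. We write $\nu\equiv\nu'$ if
$$
\int\frac{\dd\nu(p)}{(\lambda-p)^j}=\int\frac{\dd\nu'(p)}{(\lambda-p)^j},
$$
with absolutely convergent integrals, for all $\lambda\in\Lambda$ and all $j$ from $1$ to the multiplicity of $\lambda$ in $\Lambda$. The \emph{cells of rank $n$} are $[n,n+1]$ and $[-n-1,-n]$. For a cell $I$ with midpoint $x_I$, put
$$
Q_I=\{p:\re p\in I,\ |\im p|\le1\},\qquad E_I(x)=d(x)\,(1+|x-x_I|)^{-3/2}.
$$
The sum of $E_I$ over all cells is at most $6d$.

\begin{lemma}\label{lem:sweep}
Let $(\Lambda,n_0)$ be admissible and let $I$ be a cell of rank $n\ge n_0$. There is a kernel $k_I(x,p)$, defined for $x\in\R$ and $p\in Q_I\setminus\Lambda$ and vanishing for $|x|<n+3$, such that $\delta_p\equiv k_I(\cdot,p)$, $k_I(x,\bar p)=\overline{k_I(x,p)}$, and
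\begin{equation}\label{eq:kernel}
|k_I(x,p)|\le C\frac{E_I(x)}{d(p)},\qquad|k_I(x,p)-k_I(x,p')|\le C\frac{E_I(x)\,|p-p'|}{d(p)\,d(p')}.
\end{equation}
The constant $C$ is absolute.
\end{lemma}

\begin{proof}
By reflection, we may assume that $I=[n,n+1]$. In case (A), the points of $\Lambda$ are more than $100$ apart. So in both cases there is $t\in[n+3,n+12]$ with $\dist(\pm t,\Lambda)\ge2$. We claim that
\begin{equation}\label{eq:sum}
\sum_{\lambda\in\Lambda,\ |\lambda|<t}(t-\lambda)^{-1/2}\le5.
\end{equation}
In case (B), the sum is at most $m\sqrt{2/n_0}\le1$. In case (A), there are at most $1+\sqrt t$ terms with $\lambda\le0$, and they contribute at most $2$. The largest positive $\lambda<t$ contributes at most $1$. The $j$-th positive point before it satisfies $\sqrt t-\sqrt\lambda\ge j$, hence $t-\lambda\ge j\sqrt t$. These points contribute at most $t^{-1/4}\sum_{j\le\sqrt t}j^{-1/2}\le2$.

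Let $\zeta=\sqrt{t-z}$, with positive real part on $\Omega_t$. For $z\notin[-1,1]$, let $s(z)$ be the solution of $s+1/s=2z$ with $|s|<1$, and put $\psi(z)=1+s(z)^2=2zs(z)$. Since $|s(z)|\le\min(1,1/|z|)$,
\begin{equation}\label{eq:psi}
|\psi(z)|\le2|z|,\qquad|\psi(z)-1|\le\min(1,|z|^{-2}).
\end{equation}
With products taken over $\Lambda$, define
$$
W(z)=\frac1{1+\zeta}\ \prod_{|\lambda|<t}\frac{\sqrt{t-\lambda}-\zeta}{\sqrt{t-\lambda}+\zeta}\ \prod_{|\lambda|>t}\psi(z-\lambda).
$$
This function is holomorphic in $\Omega_t$ and continuous up to each side of the slits, and $W(\bar z)=\overline{W(z)}$. The factors of the first product equal $(z-\lambda)/(\sqrt{t-\lambda}+\zeta)^2$ and have modulus at most $1$. The second product is empty in case (B). In case (A), \eqref{eq:psi} shows that it is bounded by $C\min(1,|z-\lambda|)$ for each $\lambda\in\Lambda$ with $|\lambda|>t$. Thus $W$ is bounded by an absolute constant, vanishes on $\Lambda$ with multiplicity, and satisfies
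\begin{equation}\label{eq:Wup}
|W(x\pm i0)|\le C\,d(x)\,(1+|x-t|)^{-1/2},\qquad|x|\ge t.
\end{equation}

Let $z=p\in Q_I$, so that $|\zeta|\le4$. A factor of the first product with $t-\lambda\ge64$ has modulus at least
$$
\frac{\sqrt{t-\lambda}-4}{\sqrt{t-\lambda}+4}\ge\exp\bigl(-12(t-\lambda)^{-1/2}\bigr).
$$
There is at most one other factor, and its modulus is at least $d(p)/144$. In the second product $|p-\lambda|\ge4$, so it is bounded below by \eqref{eq:psi}. Using \eqref{eq:sum}, and Cauchy's inequality for the derivative, we get
\begin{equation}\label{eq:Wlow}
|W(p)|\ge d(p)/C,\qquad|W'(p)|\le C,\qquad p\in Q_I.
\end{equation}

Now put
$$
k_I(x,p)=\frac{\im W(x+i0)}{\pi\,W(p)\,(x-p)}\quad\text{if }|x|\ge t,\qquad k_I(x,p)=0\quad\text{if }|x|<t.
$$
For $|x|\ge t$ we have $|x-p|\asymp1+|x-t|\asymp1+|x-x_I|$, so \eqref{eq:kernel} follows from \eqref{eq:Wup} and \eqref{eq:Wlow}. The function $\frac{W(z)-W(p)}{W(p)(z-p)}$ is holomorphic in $\Omega_t$, is $O(1/|z|)$ at infinity, and has jump $2\pi i\,k_I(x,p)$ across the slits. Cauchy's formula yields
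$$
\frac1{z-p}-\int_\R\frac{k_I(x,p)}{z-x}\dd x=\frac{W(z)}{W(p)(z-p)},\qquad z\in\Omega_t\setminus\{p\}.
$$
The right-hand side vanishes to the required order at each $\lambda\in\Lambda$ with $|\lambda|<t$. For $|\lambda|>t$, take $z=\lambda+iy$ and let $y\to0^+$. Dominated convergence applies because $d(x)\le|x-\lambda|$. Hence $\delta_p\equiv k_I(\cdot,p)$.
\end{proof}

Let $0<\rho\le1$ and let $N\ge1$ be an integer. A \emph{$(\rho,N)$-grid} is a set $A=\{a_j^+,a_j^-:j\in\Z\}$ such that
$$
\frac jN\le\re a_j^\pm<\frac{j+1}N,\qquad\frac\rho N\le\pm\im a_j^\pm\le\frac1N.
$$
For a cell $I$, let $A_I$ be the set of those $a_j^\pm$ for which $[j/N,(j+1)/N)\subset I$.

\begin{lemma}\label{lem:cell}
In the setting of Lemma \ref{lem:sweep}, let $A$ be a $(\rho,N)$-grid, and let $w$ be a real measurable function with $|w|\le\rho d$ on $I$. There are a set $J\subset A_I$ with $\supp\mu_J\cap\Lambda=\emptyset$ and a real function $v$ vanishing for $|x|<n+3$ such that
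$$
w\mathbf 1_I\equiv\mu_J+v,\qquad|v|\le C_0N^{-1/3}E_I.
$$
The constant $C_0$ is absolute.
\end{lemma}

\begin{proof}
Put $\varepsilon=1/N$ and $\tau=\varepsilon^{1/3}$. Let $G_1,\dots,G_r$ be, from left to right, the intervals $[j/N,(j+1)/N)\subset I$ at distance at least $\tau$ from $\Lambda$. The rest $X$ of $I$ has measure at most $2\tau+2\varepsilon\le4\tau$, because at most one point of $\Lambda$ is within distance $1$ of $I$.

Start from $e_0=0$. Of the two grid points attached to $G_l$, let $p_l$ be the upper one if $e_{l-1}+\int_{G_l}w\ge0$, and the lower one otherwise. Put
$$
e_l=e_{l-1}+\int_{G_l}w-2\im p_l.
$$
Since $|\int_{G_l}w|\le\rho\varepsilon$ and $\rho\varepsilon\le|\im p_l|\le\varepsilon$, induction gives $|e_l|\le2\varepsilon$. Let
$$
J=\{p_1,\dots,p_r\},\qquad\nu=w\mathbf 1_I-\mu_J,\qquad v(x)=\int k_I(x,p)\dd\nu(p).
$$
The measure $\nu$ is real and invariant under conjugation, so $v$ is real. As $\int d(p)^{-1}\dd|\nu|(p)<\infty$, Fubini's theorem gives $\nu\equiv v$.

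To estimate $v(x)$, write $\varphi=k_I(x,\cdot)$ and $\nu=w\mathbf 1_X+\sum_l\nu_l$, where $\nu_l=w\mathbf 1_{G_l}-\mu_{p_l}$. By \eqref{eq:kernel} and $|w|\le d$, the set $X$ contributes at most $C\tau E_I(x)$. On $\{p\in Q_I:d(p)\ge\tau\}$, both $|\varphi|$ and the Lipschitz constant of $\varphi$ are at most $Y=C\tau^{-2}E_I(x)$. Let $x_l$ be the midpoint of $G_l$. The measure $\nu_l$ has mass $e_l-e_{l-1}$ and total variation at most $3\varepsilon$, and it is supported within distance $2\varepsilon$ of $x_l$. Since $r\varepsilon\le1$, summation by parts gives
\begin{align*}
\Big|\sum_l\int\varphi\dd\nu_l\Big|&\le\Big|\sum_l\varphi(x_l)(e_l-e_{l-1})\Big|+6\varepsilon Y\\
&\le2\varepsilon\Big(|\varphi(x_r)|+\sum_{l<r}|\varphi(x_{l+1})-\varphi(x_l)|\Big)+6\varepsilon Y\le10\,\varepsilon Y.
\end{align*}
As $\varepsilon\tau^{-2}=\tau$, we conclude that $|v(x)|\le C_0\tau E_I(x)$.
\end{proof}

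\begin{lemma}\label{lem:exact}
Let $(\Lambda,n_0)$ be admissible and let $A$ be a $(\rho,N)$-grid with $N\ge(12C_0/\rho)^3$. Let $w$ be a real measurable function vanishing for $|x|<n_0$, with
$$
|w|\le\frac\rho2\,d,\qquad\int_\R\frac{|w(x)|}{1+|x|}\dd x<\infty.
$$
Then there are a set $J\subset A\cap\{|\re z|\ge n_0\}$ and a constant $|c|=1$ such that $cB_J=\exp(i\,\cC w)$ on $\Lambda$, with multiplicity.
\end{lemma}

\begin{proof}
For $n\ge n_0$ we construct increasing finite sets $J_n\subset A$ and real functions $w_n$, vanishing for $|x|<n$, such that
\begin{equation}\label{eq:induction}
w\equiv\mu_{J_n}+w_n,\qquad|w_n|\le|w|+C_0N^{-1/3}\sum_{n_0\le\operatorname{rank}I<n}E_I.
\end{equation}
Start with $J_{n_0}=\emptyset$ and $w_{n_0}=w$. If \eqref{eq:induction} holds, then $|w_n|\le(\rho/2+6C_0N^{-1/3})d\le\rho d$. So Lemma \ref{lem:cell} applies to $w_n$ on both cells of rank $n$, and gives sets $J',J''$ and functions $v',v''$. Then \eqref{eq:induction} holds at rank $n+1$ for
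$$
J_{n+1}=J_n\cup J'\cup J'',\qquad w_{n+1}=w_n\mathbf 1_{\{|x|>n+1\}}+v'+v''.
$$

Let $J=\bigcup J_n$. For $n\ge1$, the integral $\cC w_n(0)$ converges absolutely and is real. By \eqref{eq:charge} and \eqref{eq:induction}, there are unimodular constants $c_n$ such that
$$
\exp(i\,\cC w)=c_nB_{J_n}\exp\bigl(i\,\cC w_n-i\,\cC w_n(0)\bigr)
$$
on $\Lambda$, with multiplicity. For $|z|\le n/2$,
$$
|\cC w_n(z)-\cC w_n(0)|\le\int_{|x|\ge n}\frac{|z|}{|x|\,|x-z|}\dd x\le\frac{4|z|}n.
$$
Moreover $B_{J_n}\to B_J$ uniformly in a neighbourhood of each real point. It remains to pass to a subsequence along which $c_n$ converges.
\end{proof}

\subsection{Optimality of the lower bound}

Let $f$ be $D$-regular. We call $h\in S(f)$ \emph{balanced} if every vertical strip $x\le\re z<x+3D$ contains a zero of $h$ in each open half-plane $\pm\im z>0$. Balanced solutions exist. Indeed, by (R2) we can choose $z_k\in Z$ with $\re z_k\in[kD,(k+1)D)$, and then flip those $z_k$ for which $(-1)^k\im z_k<0$.

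From now on $\rho=1/(6D^2)$ and $M=3DN$, where $N\ge(12C_0/\rho)^3$ is a large integer depending only on $D$. If $h$ is balanced, the zeros of $z\mapsto h(Mz)$ contain a $(\rho,N)$-grid $A$. Note that $B_{MJ}(Mz)=B_J(z)$ for $J\subset A$. We first show that the flip of a given zero can be compensated by flipping larger ones.

\begin{lemma}\label{lem:hide}
Let $f$ be $D$-regular, let $h\in S(f)$ be balanced, and let $m\ge1$. Let $a$ be a non-real zero of $h$ with $|a|\ge130Mm^2$, and let $\lambda_1,\dots,\lambda_m\in[-|a|/4,|a|/4]$. There are a set $J$, consisting of $a$ and of non-real zeros of $h$ of modulus greater than $|a|$, and a constant $|c|=1$, such that $cB_J-1$ vanishes at $\lambda_1,\dots,\lambda_m$, with multiplicity.
\end{lemma}

\begin{proof}
Put $a'=a/M$, $n=\lfloor|\re a'|\rfloor$ and $\Lambda=(\lambda_j/M)_{j\le m}$. As $|a'|\le n+2$, we have $n\ge128m^2$ and $\Lambda\subset[-n/2,n/2]$. So $(\Lambda,n)$ and $(\Lambda,n+3)$ are admissible. Let $I$ be the cell of rank $n$ containing $\re a'$, and put
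$$
w(x)=-\int k_I(x,p)\dd\mu_{a'}(p).
$$
This function is real, vanishes for $|x|<n+3$, and satisfies $w\equiv-\mu_{a'}$. Since $d=1$ on $Q_I$, \eqref{eq:kernel} gives $|w|\le2CE_I/N$, which is at most $\rho d/2$ when $N$ is large enough in terms of $D$. Lemma \ref{lem:exact} provides $J'\subset A\cap\{|\re z|\ge n+3\}$ and $|c'|=1$ with $c'B_{J'}=\exp(-i\,\cC\mu_{a'})$ on $\Lambda$, with multiplicity. By \eqref{eq:charge}, the set $J=\{a\}\cup MJ'$ is as required.
\end{proof}

For $0<\alpha<1$, define
$$
\omega_\alpha(R)=\begin{cases}R^\alpha&\text{if }\alpha\le1/2,\\ \sqrt R\log R&\text{if }\alpha>1/2.\end{cases}
$$

\begin{theorem}\label{thm:upper}
Let $f\in PW_L$ be regular, with $f(x)=O(e^{-\delta|x|^\alpha})$ on $\R$ for some $\delta>0$ and $0<\alpha<1$. Let $h\in S(f)$ be balanced. There is $\kappa>0$ with the following property. For every sufficiently large non-real zero $a$ of $h$ there is a set $J$, consisting of $a$ and of non-real zeros of $h$ of larger modulus, such that $\zf_Jh\in S(f)$ and
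$$
\|h-\zf_Jh\|_2\le\exp\bigl(-\kappa\,\omega_\alpha(|a|)\bigr).
$$
\end{theorem}

\begin{remark}
The additional flips are essential. For $|x|\le|a|/2$, the argument of $e^{i\beta_ax}b_a(x)$ is $x^2\im(a^{-2})+O(|x|^3|a|^{-4})$. So flipping $a$ alone gives $\inf_{|c|=1}\|h-c\,\zf_ah\|_2\asymp|a|^{-3}$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $R=|a|$ be so large that $m=\lfloor\sqrt{R/(130M)}\rfloor\ge2$. Apply Lemma \ref{lem:hide} with $\lambda_1=\dots=\lambda_m=0$. By \eqref{eq:B0}, $c=1$ and $\beta_J=0$. Hence $\zf_Jh=B_Jh\in S(f)$.

The function $B_J$ has no pole in $|z|<R$, so by Lemma \ref{lem:size} it is bounded by $C(D)$ on $|z|\le R/2$. The Schwarz lemma gives $|B_J(z)-1|\le C(2|z|/R)^m$ there. Thus, for $0<r\le R/2$,
$$
\|h-\zf_Jh\|_2\le C\Big(\frac{2r}R\Big)^m\|f\|_2+2\|f\|_{L^2(|x|>r)}\le C\Big(\frac{2r}R\Big)^m+Ce^{-\delta r^\alpha/2}.
$$
If $\alpha\le1/2$, take $r=R/4$. If $\alpha>1/2$, take $r=R^\theta$ with $1/(2\alpha)<\theta<1$. Since $m\asymp\sqrt R$, this gives the stated bound in both cases.
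\end{proof}

To compare the two bounds, let
$$
\Delta_f(R)=\inf\bigl\{\|g-h\|_2:\ g,h\in S(f)\text{ do not have the same zeros in }|z|\le R\bigr\}.
$$
As $S(f)$ is invariant under multiplication by unimodular constants, this includes the infimum over $|c|=1$.

\begin{corollary}\label{cor:gap}
If $f$ is regular and $f(x)=O(e^{-\delta|x|^\alpha})$ for some $\delta>0$ and $1/2<\alpha<1$, then
$$
\log\frac1{\Delta_f(R)}\asymp\sqrt R\log R\qquad\text{as }R\to\infty.
$$
For the functions of Lemma \ref{lem:examples}(ii), $\log(1/\Delta_{f_\alpha}(R))\asymp\omega_\alpha(R)$ as $R\to\infty$, for every $0<\alpha<1$.
\end{corollary}

\begin{proof}
For large $R$, a balanced solution has a non-real zero with $R/2\le|a|\le R$. So Theorem \ref{thm:upper} gives all the upper bounds for $\Delta$. When $\alpha>1/2$, the lower bound is Theorem \ref{thm:lower}. When $\alpha\le1/2$, we use \eqref{eq:local} with $x_0=\re a$ and $\ell=1$, where $a$ is now a pole of $g/h$ in $|z|\le R$. This gives $\Delta_{f_\alpha}(R)\ge C^{-1}\inf_{|x|\le R+2}|f_\alpha(x)|\ge e^{-CR^\alpha}$.
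\end{proof}

\subsection{Solutions with prescribed phases}

We finally ask how many phase samples are needed to distinguish the elements of $S(f)$.

\begin{theorem}\label{thm:samples}
For each $D\ge1$ there are constants $C_1(D)$ and $C_2(D)$ such that the following holds for every $D$-regular $f\in PW_L$ and every $\Lambda\subset\R$.
\begin{itemize}
\item[(i)] Assume that $f$ has no zero on $\Lambda$ and that $\#(\Lambda\cap[-r,r])\ge C_1(D)\sqrt r$ for all $r\ge r_0$, where $r_0\ge1$. Then only finitely many elements of $S(f)$ can take given values on $\Lambda$. If $r_0=1$, at most one can.
\item[(ii)] Assume that $\Lambda$ is $C_2(D)$-sparse. Then, for every real sequence $(\theta_\lambda)_{\lambda\in\Lambda}$, there is a continuum of pairwise non-proportional $g\in S(f)$ such that
$$
g(\lambda)=e^{i\theta_\lambda}|f(\lambda)|,\qquad\lambda\in\Lambda.
$$
\end{itemize}
\end{theorem}

\begin{remark}
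The set $\{sk^2:k\ge0\}$ is $\sqrt s$-sparse and has at least $\sqrt{r/s}$ points in $[-r,r]$. Suppose that $f$ is $D$-regular with no real zeros, as is $\sin\pi(z+i)/(z+i)$ for suitable $D$. The map sending $g\in S(f)$ to its phases at the points $sk^2$ is then injective for $s\le C_1(D)^{-2}$. For $s\ge C_2(D)^2$ it is onto the infinite torus, and all its fibres are uncountable.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:samples}]
(i) Suppose that $g,h\in S(f)$ agree on $\Lambda$, so that $u=g/h\in\cU(2D)$ equals $1$ there. If $u$ is non-constant and $R(u)\ge2r_0$, Lemma \ref{lem:flat}(i) gives $C_1\sqrt{R(u)/2}\le C(2D)\sqrt{R(u)}$. This is impossible when $C_1$ is large enough. For $r_0=1$ the condition $R(u)\ge2r_0$ is automatic, so $g=h$. In general, we obtain $g=h$ as soon as $g$ and $h$ have the same zeros in $|\re z|<2r_0$. There are only finitely many possibilities for these zeros.

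(ii) Put $\Gamma=e^{2\pi/\rho}$. We first find one solution when $\Lambda$ is $\sqrt{20\Gamma M}$-sparse. In this case $\Lambda'=\Lambda/M$ is $15$-sparse and its points are at least $10\Gamma$ apart. Let $h\in S(f)$ be balanced. For $\lambda\in\Lambda'$, choose $\vartheta_\lambda\in[-\pi,\pi]$ with $e^{i\vartheta_\lambda}h(M\lambda)=e^{i\theta_{M\lambda}}|f(M\lambda)|$. Consider
$$
\sigma(x)=-\frac{\sgn x}{2\log\Gamma}\,\mathbf 1_{\{1\le|x|\le\Gamma\}},\qquad\cC\sigma(z)=\frac1{\log\Gamma}\int_1^\Gamma\frac{x\dd x}{x^2-z^2}.
$$
We have $\cC\sigma(0)=1$, and $|\cC\sigma(z)|\le\Gamma^2/|z|^2$ for $|z|\ge2\Gamma$. The real matrix $(\cC\sigma(\lambda-\lambda'))_{\lambda,\lambda'\in\Lambda'}$ therefore differs from the identity by an operator of norm at most $2\sum_{k\ge1}(10k)^{-2}<1/2$ on $\ell^\infty$. So there are real numbers $y_\lambda$ with $|y_\lambda|\le2\pi$ such that
$$
w=\sum_{\lambda\in\Lambda'}y_\lambda\,\sigma(\cdot-\lambda)\qquad\text{satisfies}\qquad\cC w(\lambda)=\vartheta_\lambda,\quad\lambda\in\Lambda'.
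$$
The summands have disjoint supports, at distance at least $1$ from $\Lambda'$, and $|w|\le\pi/\log\Gamma=\rho/2$. Also $\int|w|/(1+|x|)<\infty$, because $\sum_{\Lambda'}1/(1+|\lambda|)<\infty$. Lemma \ref{lem:exact}, applied to $(\Lambda',0)$, gives $J\subset A$ and $|c|=1$ with $cB_J(\lambda)=e^{i\vartheta_\lambda}$ on $\Lambda'$. Then $g=cB_{MJ}h$ belongs to $S(f)$ and has the required values.

Now let $C_2=4\sqrt{20\Gamma M}$. To a $C_2$-sparse set we can add two points where $f\ne0$ so that it remains $C_2/4$-sparse. Prescribe the phase $0$ at the first new point and an arbitrary phase at the second. Different choices modulo $2\pi$ give non-proportional solutions.
\end{proof}

For finitely many samples we get the following statement. When all the points are equal to $0$, the data are the first $m$ moments of $\widehat g$.

\begin{corollary}\label{cor:m2}
There is $C=C(D)$ with the following property. Let $f$ be $D$-regular, let $m\ge C$, and let $\lambda_1,\dots,\lambda_m\in[-1,1]$ be points, repetitions allowed, at which $f\ne0$. Any two elements of $S(f)$ that agree at these points, with multiplicity, have the same zeros in $|z|\le m^2/C$. On the other hand, there are two such elements which do not have the same zeros in $|z|\le Cm^2$.
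\end{corollary}

\begin{proof}
If the quotient $u$ of the two solutions is non-constant, Lemma \ref{lem:flat}(i) gives $R(u)\ge m^2/C(2D)^2$. For large $m$ this exceeds $2$, so every pole $p$ of $u$ satisfies $|\re p|\ge R(u)$. This proves the first assertion. For the second, apply Lemma \ref{lem:hide} to a balanced $h$ and to a non-real zero $a$ of $h$ with $130Mm^2\le\re a<130Mm^2+D$, and compare $h$ with $cB_Jh$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ak} E. J. Akutowicz, \emph{On the determination of the phase of a Fourier integral}, I, Trans. Amer. Math. Soc. \textbf{83} (1956), 179--192; II, Proc. Amer. Math. Soc. \textbf{8} (1957), 234--238.

\bibitem{AG} R. Alaifari and P. Grohs, \emph{Phase retrieval in the general setting of continuous frames for Banach spaces}, SIAM J. Math. Anal. \textbf{49} (2017), 1895--1911.

\bibitem{Be} R. Beinert, \emph{One-dimensional phase retrieval with additional interference measurements}, arXiv:1604.04489.

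\bibitem{BP} R. Beinert and G. Plonka, \emph{Enforcing uniqueness in one-dimensional phase retrieval by additional signal information in time domain}, arXiv:1604.04493.

\bibitem{BEK} P. Borwein, T. Erd\'elyi and G. K\'os, \emph{Littlewood-type problems on $[0,1]$}, Proc. London Math. Soc. \textbf{79} (1999), 22--46.

\bibitem{CCD} J. Cahill, P. G. Casazza and I. Daubechies, \emph{Phase retrieval in infinite-dimensional Hilbert spaces}, Trans. Amer. Math. Soc. Ser. B \textbf{3} (2016), 63--76.

\bibitem{DD} I. Daubechies and R. DeVore, \emph{Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order}, Ann. of Math. \textbf{158} (2003), 679--710.

\bibitem{DGK} P. Deift, C. S. G\"unt\"urk and F. Krahmer, \emph{An optimal family of exponentially accurate one-bit sigma-delta quantization schemes}, Comm. Pure Appl. Math. \textbf{64} (2011), 883--919.

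\bibitem{GKR} P. Grohs, S. Koppensteiner and M. Rathmair, \emph{Phase retrieval: uniqueness and stability}, SIAM Rev. \textbf{62} (2020), 301--350.

\bibitem{Gu1} C. S. G\"unt\"urk, \emph{One-bit sigma-delta quantization with exponential accuracy}, Comm. Pure Appl. Math. \textbf{56} (2003), 1608--1630.

\bibitem{Gu2} C. S. G\"unt\"urk, \emph{Approximation by power series with $\pm1$ coefficients}, Int. Math. Res. Not. (2005), no. 26, 1601--1610.

\bibitem{Ho} E. M. Hofstetter, \emph{Construction of time-limited functions with specified autocorrelation functions}, IEEE Trans. Inform. Theory \textbf{10} (1964), 119--126.

\bibitem{JKP} Ph. Jaming, K. Kellay and R. Perez III, \emph{On the effect of zero-flipping on the stability of the phase retrieval problem in the Paley-Wiener class}, arXiv:2103.05937.

\bibitem{Le} B. Ya. Levin, \emph{Lectures on Entire Functions}, Transl. Math. Monogr. 150, Amer. Math. Soc., 1996.

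\bibitem{Wa} A. Walther, \emph{The question of phase retrieval in optics}, Optica Acta \textbf{10} (1963), 41--49.

\end{thebibliography}

\end{document}
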